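\documentclass[11pt, a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\F}{{\mathcal{F}}}
\newcommand{\G}{{\mathcal{G}}}
\newcommand{\h}{{\mathcal{H}}}
\newcommand{\n}{{\mathcal{N}}}
\newcommand{\s}{{\mathcal{S}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title{A short proof of the universal approximation property\\
of ODENet and ResNet with a single activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Kimura, Matsui and Mizuno: an ODENet
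whose vector field is a single activation layer, with coefficients continuous
in time, can uniformly approximate any ODENet with a continuous vector field
that is Lipschitz in space. Instead of constructing a chain of approximating
flows, we follow the distance from the target flow to the set of all networks.
One estimate over one short time step shows that this distance remains zero.
The same estimate proves the corresponding theorem for ResNet, for which the
activation function need not be Lipschitz.
\end{abstract}

\section{Introduction}

A deep neural network builds a complicated map by composing many simple ones.
In a residual network, or ResNet \cite{HZRS16}, each layer adds a correction
to its input:
\[
    x^{(l+1)}=x^{(l)}+f^{(l)}(x^{(l)})\quad(l=0,1,\ldots,L-1),
    \qquad x^{(0)}=\xi\in\R^N .
\]
Its continuous-time counterpart \cite{CRBD18} is the initial value problem
\begin{equation}\label{ode}
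    x'(t)=f(x(t),t)\quad(0\le t\le T),\qquad x(0)=\xi,
\end{equation}
and the map $\xi\mapsto x(T)$ is known as an ODENet. Layers of width $N$ with
an activation function $\sigma:\R\to\R$ correspond to the vector fields
\begin{equation}\label{form}
    h(x,t)=\alpha(t)\odot\boldsymbol{\sigma}(\beta(t)x+\gamma(t)),
\end{equation}
where $\odot$ is the componentwise product and $\boldsymbol{\sigma}$ applies
$\sigma$ to each component. Kimura, Matsui and Mizuno \cite{KMM24} proved that
these restricted fields suffice to approximate a general ODENet uniformly on
compact sets. Their proof freezes $f$ on short time intervals, replaces each
frozen field by a sum of layers, replaces the sum by rapid switching through an
averaging theorem, and mollifies the coefficients. Each of the four
replacements needs its own comparison of flows.

Universal approximation by ODENets was studied earlier in \cite{LLS23} for the
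$L^p$-norm, in \cite{AKM21} for larger width, and in \cite{TTIIO20} for a dense
class of vector fields. The passage from a sum of fields to its summands has
been treated in two ways. The first is averaging, used for layers of width $N$
in \cite{EGBO22}. Elamvazhuthi \cite{Ela25} gave a short quantitative proof of
this step, for a target field that is already a sum of layers and with piecewise
constant coefficients. The second is to compose flows of the summands; see
\cite[Theorem 1]{DC23} and the result on convex hulls in
\cite[Section 3.3]{LLS23}. The most concise version that we know is that of Cai
and Tai \cite[Lemma 3.3 (1), (4)]{CT26}. It treats sums by accumulating
splitting errors and limits by Gronwall's inequality, each with a first-exit
argument, and then approximates a composition factor by factor. To obtain the
theorem of \cite{KMM24} by either method, one must still handle the time
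dependence of $f$ and make the coefficients continuous.

In this paper, we replace all of these comparisons by a single estimate. Let
$d(t)$ be the uniform distance from the time-$t$ flow of $f$ to a set of
networks that is closed under composition. Appending a few layers to an almost
optimal network gives
\[
    d(t+\tau)\le(1+\Lip(f)\tau)\,d(t)+o(\tau),
\]
and since $d(0)=0$, the function $d$ vanishes. The proof needs no time grid,
averaging theorem, product formula, first-exit argument or mollifier. Apart
from the hypothesis on $\sigma$, it uses only the well-posedness of \eqref{ode}.

The ingredients are classical. Deducing that a solution stays in a closed set
from a tangency condition goes back to Nagumo \cite{Nag42}. The proof through
the distance function is that of the Bony--Brezis theorem
\cite{Bon69,Bre70,Red72}; see \cite{Mar73} for closed subsets of Banach spaces.
The fact that composition adds vector fields to first order underlies every
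splitting method, including those of \cite{DC23,CT26}, and the change of time
variable in Section \ref{sec:pf-ode} is standard in control theory. Our
contribution is to apply the distance argument to the set of networks, viewed
as a subset of a space of continuous maps. We do not know of an earlier proof
of the theorem along these lines. No result of the works just cited is assumed.

Section \ref{sec2} fixes the notation, and Section \ref{sec3} states the main
theorems. Section \ref{sec4} contains two lemmas, from which the theorems are
deduced in Section \ref{sec5}. Appendix \ref{app}, which is not needed for the
main theorems, treats intermediate times.

\section{ODENet and universal approximation property}\label{sec2}

Fix $N\in\N$, $T>0$ and a nonempty bounded closed set $D\subset\R^N$. We write
$|\cdot|$ for the Euclidean norm and $\|u\|_E\coloneqq\sup_{x\in E}|u(x)|$.
The symbol $o(\tau)$ denotes a term which, after division by $\tau$, tends to
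zero as $\tau\downarrow0$, uniformly on each bounded subset of $\R^N$. Put
\[
    \Lip(f)\coloneqq\sup_{x\ne y,\ 0\le t\le T}\frac{|f(x,t)-f(y,t)|}{|x-y|},
    \qquad
    \F\coloneqq\{f\in C^0(\R^N\times[0,T];\R^N)\mid\Lip(f)<\infty\}.
\]
We use the following textbook fact (see, e.g., \cite{Har64}). For $f\in\F$ and
$\xi\in\R^N$, problem \eqref{ode} has a unique solution
$x\in C^1([0,T];\R^N)$, and $x(t)$ is jointly continuous in $(\xi,t)$.

\begin{definition}[ODENet]
For $f\in\F$, we write $S_f(t)\xi\coloneqq x(t)$, where $x$ solves \eqref{ode}.
The map $S_f(T)$ is the ODENet with vector field $f$.
\end{definition}

The velocity $f(S_f(t)\xi,t)$ is uniformly continuous in $(\xi,t)$ on bounded
sets. Integrating it over $[t,t+\tau]\subset[0,T]$, we obtain, uniformly in $t$,
\begin{equation}\label{taylor}
    S_f(t+\tau)\xi=S_f(t)\xi+\tau f(S_f(t)\xi,t)+o(\tau).
\end{equation}

\begin{definition}[Universal approximation property]
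A function $\sigma\in C^0(\R)$ has the universal approximation property (UAP)
if the functions $x\mapsto\sigma(b\cdot x+c)$, with $b\in\R^N$ and $c\in\R$,
span a dense subspace of $C^0(E)$ for every bounded closed set $E\subset\R^N$.
\end{definition}

Throughout the paper, $\sigma$ is continuous and has UAP. By \cite{LLPS93},
every continuous non-polynomial function qualifies. Let $\h$ be the set of
fields \eqref{form} with $\alpha,\gamma\in C^0([0,T];\R^N)$ and
$\beta\in C^0([0,T];\R^{N\times N})$. Those with constant coefficients form the
subset
\[
    \n\coloneqq\{x\mapsto\alpha\odot\boldsymbol{\sigma}(\beta x+\gamma)\mid
    \alpha,\gamma\in\R^N,\ \beta\in\R^{N\times N}\}.
\]
If $\sigma$ is Lipschitz, then $\h\subset\F$, and we set
\[
    \s(\h)\coloneqq\{S_h(T)|_D\mid h\in\h\}\ \subset\
    \s(\F)\coloneqq\{S_f(T)|_D\mid f\in\F\}\ \subset\ C^0(D;\R^N).
\]

\begin{definition}[ResNet]
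A ResNet is a map $(\id+g_L)\circ\cdots\circ(\id+g_1)$ with $L\in\N$ and
$g_1,\ldots,g_L\in\n$. The set of all ResNets is denoted by $\s^{res}$.
\end{definition}

\section{Main theorems}\label{sec3}

The first two statements are Theorems 3.1 and 3.2 of \cite{KMM24}, with the
same hypotheses.

\begin{theorem}[UAP for ODENet]\label{main}
If $\sigma$ is Lipschitz, then
\[
    \overline{\s(\F)}^{C^0(D;\R^N)}=\overline{\s(\h)}^{C^0(D;\R^N)}.
\]
That is, for each $F$ in the left-hand side and each $\epsilon>0$, some
$h\in\h$ satisfies $\|F-S_h(T)\|_D<\epsilon$.
\end{theorem}

\begin{theorem}\label{main-Lp}
If $\sigma$ is Lipschitz and $1\le p\le\infty$, then
\[
    \overline{\s(\F)}^{L^p(D;\R^N)}=\overline{\s(\h)}^{L^p(D;\R^N)}.
\]
\end{theorem}

The third is Theorem 3.6 of \cite{KMM24}, with the Lipschitz assumption on
$\sigma$ removed.

\begin{theorem}[UAP for ResNet]\label{main-res}
For each $f\in\F$ and each $\epsilon>0$, some $u\in\s^{res}$ satisfies
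$\|S_f(T)-u\|_D<\epsilon$.
\end{theorem}

\section{Preliminary results}\label{sec4}

Let $\G\subset C^0(\R^N;\R^N)$. We call $v\in C^0(\R^N;\R^N)$ \emph{tangent} to
$\G$ if there are maps $\Phi_\tau\in\G$ $(0<\tau\le T)$ such that
\[
    \Phi_\tau(x)=x+\tau v(x)+o(\tau).
\]
In this section we assume that
\begin{equation}\label{asmp}
    \begin{gathered}
    \G\text{ contains }\id\text{ and is closed under composition,}\\
    \text{and every }g\in\n\text{ is tangent to }\G.
    \end{gathered}
\end{equation}

\begin{lemma}\label{lem:dense}
For every closed ball $E\subset\R^N$, the fields tangent to $\G$ are dense in
$C^0(E;\R^N)$.
\end{lemma}

\begin{proof}
Let $v$ and $w$ be tangent, with maps $\Phi_\tau$ and $\Psi_\tau$. On bounded
sets, $\Phi_\tau\to\id$ uniformly and $w$ is uniformly continuous. Hence
\[
    \Psi_\tau(\Phi_\tau(x))=\Phi_\tau(x)+\tau w(\Phi_\tau(x))+o(\tau)
    =x+\tau(v(x)+w(x))+o(\tau),
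\]
and $v+w$ is tangent. Thus every finite sum of elements of $\n$ is tangent. The
set $\n$ contains all fields $a\sigma(b\cdot x+c)e_j$, where $e_j$ is a
standard basis vector: take $\alpha=ae_j$, $\beta=e_jb^\top$ and $\gamma=ce_j$.
By UAP, applied to each component, finite sums of these fields are dense in
$C^0(E;\R^N)$.
\end{proof}

\begin{lemma}\label{lem:dist}
For every $f\in\F$, we have $\inf_{u\in\G}\|u-S_f(T)\|_D=0$.
\end{lemma}

\begin{proof}
Fix $\delta>0$, and put $\lambda\coloneqq\Lip(f)$, $X_t\coloneqq S_f(t)$,
\[
    d(t)\coloneqq\inf_{u\in\G}\|u-X_t\|_D,\qquad
    r(t)\coloneqq\delta e^{(\lambda+1)t}.
\]
We have $d(0)=0$, and $d$ is continuous because
$|d(t)-d(s)|\le\|X_t-X_s\|_D$. So there is a largest $t\in[0,T]$ with
$d(t)\le r(t)$. It suffices to show that $t=T$, since $\delta\downarrow0$ then
gives $d(T)=0$.

Suppose that $t<T$. Let $E$ be the closed ball with center $0$ and radius
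$\|X_t\|_D+d(t)+1$. By Lemma \ref{lem:dense}, there is a tangent field $v$,
with maps $\Phi_\tau\in\G$, such that $\|v-f(\cdot,t)\|_E<\delta/2$. By
tangency and \eqref{taylor}, we can fix $\tau\in(0,T-t]$ so small that
\begin{equation}\label{step}
    \begin{aligned}
    |\Phi_\tau(y)-y-\tau f(y,t)|&\le\delta\tau/2&&(y\in E),\\
    |X_{t+\tau}(\xi)-X_t(\xi)-\tau f(X_t(\xi),t)|&\le\delta\tau/2&&(\xi\in D).
    \end{aligned}
\end{equation}
Take any $u\in\G$ with $\|u-X_t\|_D\le d(t)+1$. Then $u(D)\subset E$, so we may
put $y=u(\xi)$ in \eqref{step}. The triangle inequality and the Lipschitz
condition on $f$ give
\begin{equation}\label{key}
    \|\Phi_\tau\circ u-X_{t+\tau}\|_D\le(1+\lambda\tau)\|u-X_t\|_D+\delta\tau .
\end{equation}
Here $\Phi_\tau\circ u\in\G$, and $\tau$ does not depend on $u$. Taking the
infimum over $u$, and using $d(t)\le r(t)$ and $\delta\le r(t)$, we obtain
\begin{equation}\label{barrier}
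    d(t+\tau)\le(1+\lambda\tau)r(t)+\delta\tau
    \le\bigl(1+(\lambda+1)\tau\bigr)r(t)\le r(t+\tau).
\end{equation}
This contradicts the maximality of $t$.
\end{proof}

\begin{remark}
The savings come from the order of the choices. The ball $E$ and the field $v$
are chosen after $t$, so nothing has to be uniform in time and no approximate
trajectory has to be confined in advance. The step $\tau$ is chosen after $v$,
and $v$ serves for this one step only. Hence neither the flow of $v$ nor its
Lipschitz constant appears.
\end{remark}

\section{Proofs of the main theorems}\label{sec5}

\subsection{Proof of Theorems \ref{main} and \ref{main-Lp}}\label{sec:pf-ode}

Let $\G$ be the set of all maps
\[
    u=S_{g_n}(\tau_n)\circ\cdots\circ S_{g_1}(\tau_1)
    \qquad(n\in\N,\ g_i\in\n,\ 0\le\tau_i\le T).
\]
It contains $\id$ and is closed under composition. By \eqref{taylor} at $t=0$,
we have $S_g(\tau)x=x+\tau g(x)+o(\tau)$ for $g\in\n$. Thus \eqref{asmp} holds.

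We check that every such $u$ equals $S_h(T)$ for some $h\in\h$. The idea is to
change $\beta$ and $\gamma$ only while $\alpha$ vanishes. Write
$g_i(x)=\alpha_i\odot\boldsymbol{\sigma}(\beta_ix+\gamma_i)$. Choose disjoint
closed intervals $I_1,\ldots,I_n\subset(0,T)$ of positive length, ordered from
left to right, and continuous functions $\rho_i\ge0$ on $[0,T]$ that vanish
outside $I_i$ and have integral $\tau_i$. Put
$\alpha(t)\coloneqq\sum_i\rho_i(t)\alpha_i$, and let $\beta,\gamma$ be
continuous piecewise linear functions equal to $\beta_i,\gamma_i$ on each
$I_i$. The resulting field $h\in\h$ is
\[
    h(x,t)=\sum_{i=1}^n\rho_i(t)g_i(x).
\]
Its solutions are at rest outside the intervals $I_i$. By the chain rule and
uniqueness, a solution that enters $I_i$ at the point $y$ equals
$S_{g_i}\bigl(\int_0^t\rho_i(s)\,ds\bigr)y$ for $t\in I_i$, so it leaves at
$S_{g_i}(\tau_i)y$. Therefore $S_h(T)=u$.

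Lemma \ref{lem:dist} now gives
$\s(\F)\subset\overline{\s(\h)}^{C^0(D;\R^N)}$. Since $\s(\h)\subset\s(\F)$,
Theorem \ref{main} follows. So does Theorem \ref{main-Lp}, because uniform
convergence on the bounded set $D$ implies convergence in $L^p(D;\R^N)$. \qed

\subsection{Proof of Theorem \ref{main-res}}

The set $\G=\s^{res}$ is closed under composition. It contains $\id+\tau g$ for
all $g\in\n$ and $\tau\ge0$, because $\tau g\in\n$. Thus \eqref{asmp} holds,
and Lemma \ref{lem:dist} is the assertion. \qed

\appendix
\section{Approximation at intermediate times}\label{app}

The theorems of \cite{KMM24} concern the final time, but the proof given there
also controls all earlier times. This refinement follows by iterating
\eqref{key}.

\begin{proposition}
Let $\sigma$ be Lipschitz. For each $f\in\F$ and each $\epsilon>0$, some
$h\in\h$ satisfies $\|S_f(t)-S_h(t)\|_D<\epsilon$ for all $t\in[0,T]$.
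\end{proposition}

\begin{proof}
Let $X_t$ and $r$ be as in the proof of Lemma \ref{lem:dist}, with $\delta$ so
small that $r(T)<\min\{1,\epsilon/2\}$. Let $E$ be the closed ball with center
$0$ and radius $\max_t\|X_t\|_D+1$. The set $\{f(\cdot,t)\mid0\le t\le T\}$ is
compact in $C^0(E;\R^N)$. By the proof of Lemma \ref{lem:dense}, there are
therefore finitely many sums $g_1+\cdots+g_n$ of elements of $\n$ such that
each $f(\cdot,t)$ is within $\delta/4$ of one of them on $E$. By the same
proof, each sum is tangent with the maps
$\Phi_\tau=S_{g_n}(\tau)\circ\cdots\circ S_{g_1}(\tau)$.

Let $\tau=T/L$. There are only finitely many sums, and \eqref{taylor} is
uniform in $t$. So, for all large $L\in\N$, \eqref{step} holds at each
$t=l\tau$ $(0\le l<L)$ with one of these maps, say $\Phi^{(l)}$. Put
$u_0\coloneqq\id$ and $u_{l+1}\coloneqq\Phi^{(l)}\circ u_l$. By induction,
\eqref{key} and the last two inequalities of \eqref{barrier} give
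\[
    \|u_l-X_{l\tau}\|_D\le r(l\tau)<\min\{1,\epsilon/2\},
    \qquad u_l(D)\subset E\qquad(0\le l\le L).
\]
Construct $h$ from $u_L$ as in Section \ref{sec:pf-ode}, placing the intervals
for the factors of $\Phi^{(l)}$ inside $(l\tau,(l+1)\tau)$. For
$l\tau\le t\le(l+1)\tau$, we then have
$S_h(t)=S_{g_n}(s_n)\circ\cdots\circ S_{g_1}(s_1)\circ u_l$, where
$0\le s_i\le\tau$ and $g_1+\cdots+g_n$ is one of the finitely many sums. Hence
$\|S_h(t)-u_l\|_D+\|X_t-X_{l\tau}\|_D\to0$ as $L\to\infty$, uniformly in $l$
and $t$. It remains to take $L$ so large that this quantity is less than
$\epsilon/2$.
\end{proof}

\end{document}
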